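\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[a4paper,total={6in,9in}]{geometry}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{Assumption}{Assumption}
\newtheorem{Setting}{Setting}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pj}{\mathbb{P}}

\begin{document}

\title{A short proof of consistency for anomaly detection under trend and seasonality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The STAD procedure of Zhang, Pein and Eckley splits a time series into collective anomalies, a polynomial trend, a seasonal pattern and noise. Their main theorem says that it recovers the number and locations of the anomalies and estimates each component with squared error of order $\log(n)$. We give a short, self-contained proof. One deterministic proposition on penalised least squares, applied three times, replaces the case analysis of segmentations, and an elementary inequality for polynomials replaces the determinant calculations. The proof also gives a slightly sharper bound on the locations, and it covers a sufficiently large penalty of order $\log(n)$.
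\end{abstract}

\section{Introduction}

A collective anomaly is a stretch of a time series that leaves the typical behaviour and then returns to it. Penalised cost methods for finding such stretches grew out of changepoint analysis, where consistency results go back to \citet{yao}. Later contributions include \citet{boysen09}, \citet{wang}, \citet{zheng} and, for piecewise polynomials, \citet{yu}. \citet{fisch} introduced the CAPA method for collective anomalies and proved its consistency for a constant baseline.

\citet{zpe}, henceforth ZPE, consider the model
\begin{equation}\label{eq:model}
Y=A+T+S+\varepsilon ,
\end{equation}
in which the anomalies $A$ are added to a polynomial trend $T$ and a periodic component $S$. Their procedure, Seasonal Trend Anomaly Detection (STAD), alternates between estimating $T$ and $S$ and then applies CAPA to what remains. Their Theorem~1 states that STAD locates the anomalies and recovers all three components. Its proof, the only one known to us, takes 24 lemmas and six propositions. We shorten it by means of three observations.

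First, a polynomial of bounded degree is controlled on the whole series by its norm on any one interval whose length is proportional to $n$. The accuracy of a trend fitted to a subsample therefore follows directly from the normal equations. This replaces the determinant and trace calculations in Lemmas~4--8 of ZPE.

Secondly, we bound the squared error before locating the anomalies, which reverses the order in ZPE. A single comparison of costs shows that there are at most as many estimated anomalies as true ones, and that the error is small. A small error forces an estimated endpoint near every true endpoint, and counting endpoints finishes the argument. This replaces their Lemmas~12--18 and the case analysis that follows them.

Thirdly, the noise enters both arguments only through its normalised sums over intervals. A centred periodic vector has interval sums of the same order as its entries. Hence the initial seasonal estimate need not be consistent: entrywise errors of order $\sqrt{\log(n)}$ do no harm.

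We keep from ZPE the step-by-step outline, the description of the differenced series, the count of anomalous sub-segments and the comparison with a good candidate trend. Other ingredients also have precedents. \citet{boysen07,boysen09} use normalised interval sums to analyse jump-penalised least squares, and the cost comparison is the usual basic inequality of model selection \citep{birge}. \citet{shen} bound polynomial coefficients by a discrete norm and then test the noise against monomials. \citet{lin} deduce closeness of changepoints from a squared error bound. We prove all that we use, apart from textbook tail inequalities.

Section~\ref{sec:method} recalls the procedure, Section~\ref{sec:theory} states the theorem and Section~\ref{sec:discussion} comments on its scope. The proof is in Appendix~\ref{sec:proofs}.

\section{Methodology}\label{sec:method}

We describe the version of STAD to which the theorem of ZPE applies. It has no point anomalies, fits trends by least squares and estimates the seasonality by medians. Let the lag $D$ be a positive multiple of the period, and write $\Delta Z=(z_{i+D}-z_i)_{i=1}^{n-D}$. The following steps use the estimators of Sections~\ref{sec:anomaly}--\ref{sec:season} and a finite set of degrees $\mathbf Q$.

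\paragraph{Step 1: Initial estimation.} Run the trend estimator on $\Delta Y$ with degrees $\mathbf Q-1$. Let $\hat T_0$ be the polynomial without constant term for which $\Delta\hat T_0$ is the output. Run the seasonal estimator on $Y-\hat T_0$, excluding no indices, to get $\hat S_0$.

\paragraph{Step 2: Trend estimation.} Run the trend estimator on $Y-\hat S_0$ with degrees $\mathbf Q$. It returns $\hat T$ and an anomaly vector $\hat A_0$ with intervals $\hat{\mathcal A}_0$.

\paragraph{Step 3: Seasonality estimation.} Run the seasonal estimator on $Y-\hat T$, excluding the indices in $\hat{\mathcal A}_0$, to get $\hat S$.

\paragraph{Step 4: Anomaly detection.} Run the anomaly estimator on $Y-\hat T-\hat S$ to get $\hat A$, with intervals $\hat{\mathcal A}$.

\subsection{Model}\label{sec:model}

Intervals of indices consist of consecutive integers, so that $(b,e]=\{b+1,\dots,e\}$. An \emph{anomaly vector} is specified by a list of disjoint intervals in increasing order and a magnitude for each. It equals that magnitude on each interval and is zero elsewhere.

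In \eqref{eq:model}, $A\in\R^n$ is an anomaly vector with intervals $(b_k,e_k]$ and magnitudes $\mu_k\neq0$, for $k=1,\dots,K$. We put
\[
\ell_k=e_k-b_k,\qquad \ell=\max_k\ell_k,\qquad L=\sum_k\ell_k .
\]
The \emph{gaps} are the intervals $(e_k,b_{k+1}]$ for $k=0,\dots,K$, where $e_0=0$ and $b_{K+1}=n$. The trend $t_i$ is a polynomial of degree $Q$ in $i$. The seasonality $s_i$ has known period $P$ and satisfies $\sum_{i=1}^ns_i=0$. The $\varepsilon_i$ are independent $\mathcal N(0,\sigma_0^2)$ variables. The estimate $\hat\sigma_0$ is the interquartile range of $(y_{i+1}-y_i)_{i<n}$ divided by that of $\mathcal N(0,2)$.

\subsection{Anomaly detection}\label{sec:anomaly}

Given data $Z$, the anomaly estimator minimises
\begin{equation}\label{eq:cost}
C(Z,\tilde A)=\|Z-\tilde A\|^2+\omega\tilde K,\qquad \omega=\lambda\hat\sigma_0^2\log(n)^{1+\delta},
\end{equation}
over all anomaly vectors $\tilde A$. Here $\tilde K$ is the number of intervals of $\tilde A$, the norm is Euclidean, $\lambda>0$ and $\delta\ge0$. ZPE describe the method with $\delta=0$ and prove their theorem with $\delta>0$. We treat both cases.

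\subsection{Trend estimation}\label{sec:trend}

Let $Z\in\R^m$, and let $\mathbf B$ be a finite set of positive integers. For each permitted degree $r\ge 0$ and each $B\in\mathbf B$, cut $\{1,\dots,m\}$ into $V=2(r+1)B$ consecutive \emph{sub-segments}, whose lengths are within one of $m/V$. Group them into $2(r+1)$ \emph{segments} of $B$ consecutive sub-segments each.

To draw a sample $U$, choose the odd or the even segments by a fair coin, pick one sub-segment uniformly and independently from each chosen segment, and take the union. The least squares polynomial of degree at most $r$ for $(z_i)_{i\in U}$ is a \emph{candidate}. There are $J$ independent draws for each pair $(r,B)$. The degree $r=-1$, which can occur in Step~1, contributes the zero polynomial. The trend estimator returns a candidate $\tilde T$ and an anomaly vector $\tilde A$ that jointly minimise
\[
C(Z-\tilde T,\tilde A)+r\hat\sigma_0\log(n),
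\]
where $r$ is the degree used to fit $\tilde T$.

\subsection{Seasonal component estimation}\label{sec:season}

For each residue $p$ modulo $P$, let $V_p$ be the set of indices $i\equiv p$ that are not excluded. The seasonal estimator takes the median of $(z_i)_{i\in V_p}$ for every $p$, repeats these $P$ values periodically, and subtracts the average of the resulting $n$ entries.

\section{Theory}\label{sec:theory}

As in ZPE, $K$, $P$, $Q$, $\sigma_0$, $\mathbf B$, $\mathbf Q$, $\lambda$, $\delta$ and the constants in the assumptions stay fixed as $n\to\infty$. The locations and magnitudes of the anomalies, the lag $D$, and the values of $T$ and $S$ may all depend on $n$. ZPE measure the accuracy of the estimated intervals by the set
\[
\mathcal B=\big\{\tilde{\mathcal A}:\ \tilde K=K,\ |\tilde b_k-b_k|<\kappa_k\text{ and }|\tilde e_k-e_k|<\kappa_k\text{ for all }k\big\},
\]
where $\kappa_k=\max\{\lceil C_1\sigma_0^2\mu_k^{-2}\log(n)^{1+\delta}\rceil,\,4^{Q+1}\}$ and $C_1$ is a large constant. We work under their four assumptions, and note after each any difference from the printed form.

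\begin{Assumption}\label{as:length}
For some $\tilde\delta>0$ and all $k$,
\begin{equation}\label{eq:signal}
\ell_k\mu_k^2\ge\sigma_0^2\log(n)^{1+\delta+\tilde\delta}.
\end{equation}
Moreover, $D\ge2\ell$, and every gap has length at least $D+\ell+1$.
\end{Assumption}

These are conditions (30) and (32) of ZPE; their (31) is a consequence. In (30) they print $\mu_k$ for $\mu_k^2$. We take this to be a misprint, since the condition would be void for negative magnitudes and their proof needs $\kappa_k<\ell_k$. If $K\ge1$ there are at least two gaps, so $D\le n/2$. If $K=0$ we read the assumption as $D\le n/2$.

\begin{Assumption}\label{as:total}
For some $0<\gamma<1$ we have $L<\gamma n/\max\{4(Q+1),8\}$.
\end{Assumption}

The factor $n$ is absent from the display in ZPE, but is clear from their accompanying text.

\begin{Assumption}\label{as:grid}
We have $Q\in\mathbf Q$. For each of the triples $(K',L',r)=(K,L,Q)$ and $(2K,2L,Q-1)$, some $B\in\mathbf B$ satisfies
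\begin{equation}\label{eq:B}
2K'+\frac{VL'}{\gamma n}\le B,\qquad\text{where }V=2(r+1)B .
\end{equation}
\end{Assumption}

This is a rearrangement of condition (39) of ZPE, which they impose on both the original and the differenced series (see their Lemma~1 and Setting~1). We do not need their further conditions (48) and (50) on $B$.

\begin{Assumption}\label{as:increments}
For some constant $C_2$, all increments $|t_{i+1}-t_i|$ and $|s_{i+1}-s_i|$ are at most $C_2\sigma_0$.
\end{Assumption}

The following result contains Theorem~1 of ZPE. Its bound on the locations has neither the factor $\log(n)^\delta$ nor the term $4^{Q+1}$.

\begin{Theorem}\label{thm:main}
Consider the model of Section~\ref{sec:model} under Assumptions~\ref{as:length}--\ref{as:increments}, and let $J\to\infty$ as $n\to\infty$. There are constants $\lambda_0$ and $C_3$, depending only on $K,P,\sigma_0,C_2,\mathbf B$ and $\mathbf Q$, with the following property. If $\delta>0$, or if $\delta=0$ and $\lambda\ge\lambda_0$, then with probability tending to one
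\begin{equation}\label{eq:locations}
\hat K=K,\qquad \max\{|\hat b_k-b_k|,\,|\hat e_k-e_k|\}\le C_3\frac{\sigma_0^2}{\mu_k^2}\log(n)\quad\text{for all }k,
\end{equation}
and
\begin{equation}\label{eq:L2}
\max\big\{\|\hat A-A\|^2,\ \|\hat T-T\|^2,\ \|\hat S-S\|^2\big\}\le C_3\sigma_0^2\log(n).
\end{equation}
In particular, $\Pj(\hat{\mathcal A}\in\mathcal B)\to1$ for every $C_1>C_3$, and for every $C_1>0$ if $\delta>0$.
\end{Theorem}
\begin{proof}
The proof occupies Appendix~\ref{sec:proofs}.
\end{proof}

\section{Discussion}\label{sec:discussion}

The proof handles two delicate points without extra work. The first is that each step of STAD inherits an error computed from the same data, which the intermediate results of ZPE treat as deterministic. Our Proposition~\ref{prop:selection} holds for every realisation, so this dependence is irrelevant. The second concerns short lags. The seasonal analysis of ZPE assumes a trend error that is uniformly of order $\sqrt{\log(n)/n}$. Undoing the differencing costs a factor $n/D$, so their bound for Step~1 supplies this only when $D$ is of order $n$. Our Lemma~\ref{lem:initial} asks for much less and covers every lag permitted by Assumption~\ref{as:length}.

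Like the original proof, ours does not cover point anomalies or Tukey's loss. Nor does it show that the practical default $\lambda=4$ is large enough when $\delta=0$.

\appendix

\section{Proofs}\label{sec:proofs}

Sections~\ref{sec:noise} and~\ref{sec:diff} contain preliminaries. Section~\ref{sec:prooftrend} treats the trend and the anomalies together, and Section~\ref{sec:proofseason} treats the medians. Section~\ref{sec:final} assembles the theorem. Its hypotheses are in force throughout.

\subsection{Additional notation}

Put $\nu=\sigma_0\sqrt{\log(n)}$ and $d=\max\mathbf Q$. All polynomials have degree at most $d$, and we identify them with their vectors of values. For an index set $I$, we write $\langle\cdot,\cdot\rangle_I$ and $\|\cdot\|_I$ for the inner product and norm restricted to $I$. We define
\[
\|\xi\|_*=\max_{I\text{ an interval}}\ |I|^{-1/2}\Big|\sum_{i\in I}\xi_i\Big| .
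\]
This is a norm, with $\|\xi\|_\infty\le\|\xi\|_*\le\|\xi\|$ and $\|\Delta\xi\|_*\le2\|\xi\|_*$.

We write $x\lesssim y$ if $x\le Cy$ for a non-random constant $C$. This constant may depend on $K,P,\sigma_0,C_2,\mathbf B,\mathbf Q$ and on the constants implicit in the hypotheses of the statement at hand. It never depends on $\lambda$ or $\delta$. We always assume that $n$ is large enough in terms of the fixed quantities.

\subsection{Bounds on the noise and the variance estimate}\label{sec:noise}

\begin{Lemma}\label{lem:noise}
With probability tending to one,
\begin{equation}\label{eq:event}
\|\varepsilon\|_*\le3\nu\qquad\text{and}\qquad\sigma_0\lesssim\hat\sigma_0\lesssim\sigma_0 .
\end{equation}
\end{Lemma}
\begin{proof}
Each of the at most $n^2$ normalised interval sums is $\mathcal N(0,\sigma_0^2)$, so it exceeds $3\nu$ in modulus with probability at most $2n^{-9/2}$. This gives the first claim.

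The differences $y_{i+1}-y_i$ are Gaussian with variance $2\sigma_0^2$, and any two that are not neighbours are independent. By Chebyshev's inequality, the proportion of them in a fixed real interval differs from its expectation by $o(1)$ in probability. All but $2K$ of them have a mean of modulus at most $2C_2\sigma_0$. Hence the expected proportion in $H=[-(2C_2+3)\sigma_0,(2C_2+3)\sigma_0]$ exceeds $0.9$, and both quartiles lie in $H$ with probability tending to one.

Choose finitely many real intervals of length $\sigma_0$ such that every subinterval of $H$ of length at most $\sigma_0/2$ lies in one of them. Each has expected proportion at most $1/(2\sqrt\pi)<0.3$, whereas a proportion $1/2-o(1)$ lies between the quartiles. So, with probability tending to one, the quartiles are more than $\sigma_0/2$ apart.
\end{proof}

\subsection{Differenced sequence}\label{sec:diff}

\begin{Lemma}\label{lem:diff}
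We have $\Delta Y=\Delta T+\Delta A+\Delta\varepsilon$, where $\Delta T$ is a polynomial of degree at most $Q-1$. Moreover, $\Delta A$ is an anomaly vector with $2K$ intervals of total length $2L$. They satisfy \eqref{eq:signal} and have length at most $\ell$, and all gaps of $\Delta A$ have length at least $\ell$.
\end{Lemma}
\begin{proof}
Differencing removes $S$ and lowers the degree of $T$. It turns the $k$th anomaly into one of magnitude $\mu_k$ on $(b_k-D,e_k-D]$ and one of magnitude $-\mu_k$ on $(b_k,e_k]$. The gap between these two has length $D-\ell_k\ge\ell$. Every other gap is a gap of $A$ shortened by $D$.
\end{proof}

\subsection{Trend and anomaly estimation}\label{sec:prooftrend}

The following setting covers Steps 1, 2 and 4.

\begin{Setting}\label{set}
The bounds \eqref{eq:event} hold, and $Z=F+G+\xi\in\R^m$, where $(m,F,G)$ is either $(n,T,A)$ or $(n-D,\Delta T,\Delta A)$. The vector $\xi$ is arbitrary, subject to $\|\xi\|_*\lesssim\nu$.
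\end{Setting}

In this subsection $K'$ is the number of anomalies of $G$, and $b_k,e_k,\ell_k,\mu_k$ refer to them. In both cases $m\ge n/2$, condition \eqref{eq:signal} holds, and every gap is at least as long as every anomaly.

\subsubsection{Polynomials on an interval}

\begin{Lemma}\label{lem:poly}
Let $f$ be a polynomial and $I\subset\{1,\dots,n\}$ an interval.
\begin{enumerate}
\item[(i)] For every vector $\xi$ we have $|\langle\xi,f\rangle_I|\lesssim\|\xi\|_*\|f\|_I$.
\item[(ii)] If $|I|\gtrsim n$, then $\max_{1\le i\le n}|f(i)|\lesssim n^{-1/2}\|f\|_I$, and hence $\|f\|\lesssim\|f\|_I$.
\item[(iii)] If $1\le i,j\le n$ and $|i-j|\le2D$, then $|f(i)-f(j)|\lesssim n^{-1/2}\|\Delta f\|$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Write $I=(u,u+N]$ and $f(u+Nx)=\sum_{q=0}^dc_qx^q$. Then $N^{-1}\|f\|_I^2$ is a quadratic form in $(c_0,\dots,c_d)$ that depends only on $N$. It is positive definite for $N>d$, and as $N\to\infty$ it converges to the positive definite form $\int_0^1(\sum_qc_qx^q)^2\,dx$. Its least eigenvalue is therefore bounded away from zero for $N>d$, which gives
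\begin{equation}\label{eq:coef}
\sum_{q=0}^d|c_q|\lesssim N^{-1/2}\|f\|_I\qquad(N>d).
\end{equation}

(i) For $N\le d$, use the Cauchy--Schwarz inequality and $\|\xi\|_I\le\sqrt d\,\|\xi\|_*$. Let $N>d$. We have $(j/N)^q=\int_0^1\mathbf 1\{(j/N)^q>v\}\,dv$ for $1\le j\le N$, and for each $v$ the integrand is the indicator of an interval of $j$'s. Hence $|\sum_{j=1}^N\xi_{u+j}(j/N)^q|\le\sqrt N\|\xi\|_*$. Now apply \eqref{eq:coef}.

(ii) This follows from \eqref{eq:coef}, because $|i-u|/N\lesssim1$.

(iii) Take $u=0$ and $N=n-D\ge n/2$, and put $\theta=D/N\le1$. The coefficient of $x^k$ in $\theta^{-1}\{f(Nx+D)-f(Nx)\}$ is
\[
(k+1)c_{k+1}+\sum_{q>k+1}\binom qk\theta^{q-k-1}c_q .
\]
By \eqref{eq:coef} applied to $\Delta f$, these coefficients have modulus $\lesssim\theta^{-1}n^{-1/2}\|\Delta f\|$. Solving for $c_d,\dots,c_1$ in turn gives the same bound for them, and so for the derivative of $x\mapsto f(Nx)$ on $[0,2]$. Finally, $|i-j|/N\le2\theta$.
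\end{proof}

\subsubsection{Existence of a good candidate}

Call a sample \emph{clean} if it meets no anomaly of $G$ and was drawn for the true degree, that is, for $r=Q$ if $F=T$ and for $r=Q-1$ if $F=\Delta T$. When $Q=0$, Step~1 needs no sample, since its zero candidate equals $\Delta T$.

\begin{Lemma}\label{lem:sample}
With probability tending to one, a clean sample is drawn in Step~2 and, if $Q\ge1$, also in Step~1.
\end{Lemma}
\begin{proof}
Take $B$ from Assumption~\ref{as:grid}. Each sub-segment has length at least $m/V-1\ge\gamma n/(2V)$, so the $k$th anomaly meets fewer than $2+2V\ell_k/(\gamma n)$ sub-segments. By \eqref{eq:B}, fewer than $2B$ sub-segments are met in total. Thus at most one segment has all of its sub-segments met. For at least one parity, every segment therefore contains a sub-segment free of anomalies. A draw is then clean with probability at least $B^{-r-1}/2$, and all $J$ draws fail with probability at most $(1-B^{-r-1}/2)^J\to0$.
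\end{proof}

\begin{Lemma}\label{lem:fit}
In Setting~\ref{set}, the candidate $\tilde F$ fitted to a clean sample $U$ satisfies $\|\tilde F-F\|\lesssim\nu$.
\end{Lemma}
\begin{proof}
Let $f=\tilde F-F$. The set $U$ is a union of at most $d+1$ intervals, each of length $\gtrsim n$. The normal equations and Lemma~\ref{lem:poly}(i) give $\|f\|_U^2=\langle\xi,f\rangle_U\lesssim\nu\|f\|_U$. By Lemma~\ref{lem:poly}(ii), $\|f\|\lesssim\|f\|_U\lesssim\nu$.
\end{proof}

\subsubsection{Selection by penalised cost}

\begin{Proposition}\label{prop:selection}
In Setting~\ref{set}, let $\mathcal F$ be a finite family of polynomials with penalties $|\pi(f)|\lesssim\nu^2$, and suppose that some $\tilde F\in\mathcal F$ has $\|\tilde F-F\|\lesssim\nu$. Let $(\hat F,\hat G)$ minimise $C(Z-f,g)+\pi(f)$ over $f\in\mathcal F$ and anomaly vectors $g$. If $\delta>0$, or if $\lambda$ exceeds a suitable constant, then
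\begin{enumerate}
\item[(i)] $\hat G$ has exactly $K'$ intervals, and $|\hat b_k-b_k|+|\hat e_k-e_k|\lesssim\nu^2/\mu_k^2$ for all $k$;
\item[(ii)] some interval of length $\gtrsim n$ is disjoint from the intervals of $G$ and of $\hat G$;
\item[(iii)] $\|\hat F-F\|+\|\hat G-G\|\lesssim\nu$.
\end{enumerate}
\end{Proposition}
\begin{proof}
Let $\hat K$ be the number of intervals of $\hat G$, and put $h=\hat F-F+\hat G-G$.

\emph{Comparing costs.} Compare $(\hat F,\hat G)$ with $(\tilde F,G)$ and cancel $\|\xi\|^2$. By Lemma~\ref{lem:poly}(i),
\[
\|h\|^2-2\langle\xi,h\rangle+\omega(\hat K-K')\le\|\tilde F-F\|^2-2\langle\xi,\tilde F-F\rangle+\pi(\tilde F)-\pi(\hat F)\lesssim\nu^2 .
\]
The true and estimated endpoints cut $\{1,\dots,m\}$ into at most $2\hat K+2K'+1$ intervals $I$. On each of them $h$ is a polynomial, so Lemma~\ref{lem:poly}(i) and $xy\le(x^2+y^2)/2$ give $2\langle\xi,h\rangle_I-\frac12\|h\|_I^2\lesssim\nu^2$. Summing over $I$, we find a constant $C_4$ such that
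\begin{equation}\label{eq:basic}
\tfrac12\|h\|^2+\omega(\hat K-K')\le C_4(\hat K+1)\nu^2 .
\end{equation}
By \eqref{eq:event} and the condition on $\delta$ or $\lambda$, we have $\omega>C_4(K'+2)\nu^2$. If $\hat K>K'$, then $\hat K+1\le(K'+2)(\hat K-K')$, which contradicts \eqref{eq:basic}. Therefore
\[
\hat K\le K'\qquad\text{and}\qquad\|h\|^2\lesssim\omega .
\]

\emph{Locating the endpoints.} The longest of the intervals $I$ now has length $\gtrsim n$. On it $\hat G-G$ equals a constant $c$, so $h$ agrees there with the polynomial $\hat F-F+c$. Lemma~\ref{lem:poly}(ii) gives $\|\hat F-F+c\|\lesssim\|h\|$, and hence $\|\hat G-G-c\|\lesssim\|h\|$. Put
\begin{equation}\label{eq:rho}
\rho_k=2\|\hat G-G-c\|^2/\mu_k^2\lesssim\|h\|^2/\mu_k^2 .
\end{equation}
Since $\omega=o(\ell_k\mu_k^2)$ by \eqref{eq:signal} and \eqref{eq:event}, we have $\rho_k<\ell_k/3$.

We claim that each $\tau\in\{b_k,e_k\}$ has an endpoint of $\hat G$ within distance $\rho_k$. Otherwise $\hat G$ is constant on $(\tau-j,\tau+j]$, where $j=\lfloor\rho_k\rfloor+1\le\ell_k$. On the two halves of this interval $G$ takes constant values that differ by $|\mu_k|$. Hence $\|\hat G-G-c\|^2\ge j\mu_k^2/2>\rho_k\mu_k^2/2$, contrary to the definition of $\rho_k$.

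The neighbourhoods $[\tau-\rho_k,\tau+\rho_k]$ of the $2K'$ true endpoints are disjoint, and $\hat G$ has only $2\hat K\le2K'$ endpoints. So $\hat K=K'$, and each neighbourhood contains exactly one endpoint of $\hat G$. Both lists are ordered, so $|\hat b_k-b_k|\le\rho_k$ and $|\hat e_k-e_k|\le\rho_k$.

\emph{Conclusion.} As $\hat K=K'$, inequality \eqref{eq:basic} gives $\|h\|\lesssim\nu$, and (i) follows from \eqref{eq:rho}. The longest gap of $G$ has length at least $m/(2K'+1)$, and the intervals of $\hat G$ cover less than a third of it at either end. What remains is an interval as in (ii). On it $h=\hat F-F$, so Lemma~\ref{lem:poly}(ii) gives $\|\hat F-F\|\lesssim\nu$. Finally, $\|\hat G-G\|\le\|h\|+\|\hat F-F\|\lesssim\nu$.
\end{proof}

\subsection{Seasonality}\label{sec:proofseason}

Suppose that the seasonal estimator is run on $Z$, and let $\zeta_p$ be the median of $Z-S$ over $V_p$, with $p$ read modulo $P$. Since $\sum_is_i=0$, the error $W$ of the estimate has entries
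\begin{equation}\label{eq:W}
w_i=\zeta_i-\frac1n\sum_{j=1}^n\zeta_j,\qquad\text{so that}\qquad\|W\|_\infty\le\max_p\zeta_p-\min_p\zeta_p .
\end{equation}
For Step~1 a crude deterministic bound suffices.

\begin{Lemma}\label{lem:initial}
If \eqref{eq:event} holds and $\|\Delta\hat T_0-\Delta T\|\lesssim\sqrt n\,\nu$, then $\|\hat S_0-S\|_*\lesssim\nu$.
\end{Lemma}
\begin{proof}
Let $x_i$ be the entries of $Y-\hat T_0-S=A+(T-\hat T_0)+\varepsilon$. By Lemma~\ref{lem:poly}(iii) and $\|\varepsilon\|_\infty\le3\nu$, there is an $\eta\lesssim\nu$ such that
\begin{equation}\label{eq:steps}
|x_i-x_j|\le\eta\qquad\text{whenever }|i-j|\le2D\text{ and }a_i=a_j .
\end{equation}
We show that $\zeta_{p+1}\le\zeta_p+(2K+4)\eta$ for every $p$. We may assume that $\zeta_{p+1}>\zeta_p+\eta$. Call $j\in V_{p+1}$ \emph{low} if $x_j\le\zeta_p+\eta$ and \emph{high} if $x_j\ge\zeta_{p+1}$, and let $N=|V_{p+1}|$. At least $N/2$ indices are high. At least $(N-1)/2$ indices $i\in V_p$ have $x_i\le\zeta_p$, and for these $i+1$ is low, unless $i$ is $n$ or one of the $2K$ endpoints. So at least $N/2-2K-2$ indices are low, and at most $2K+2$ are neither low nor high.

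By Assumption~\ref{as:total}, at most $n/(8P)+K$ members of $V_{p+1}$ are anomalous. The non-anomalous members thus include a low and a high index. Consecutive non-anomalous members are at most $P+D\le2D$ apart, because $i$ and $i+D$ are never both anomalous. Choose a low and a high one as close together as possible. At most $2K+2$ non-anomalous members lie between them, so \eqref{eq:steps} gives $\zeta_{p+1}-(\zeta_p+\eta)\le(2K+3)\eta$, as required.

Going round the cycle of residues and using \eqref{eq:W}, we see that $W=\hat S_0-S$ has $\|W\|_\infty\lesssim\nu$. Let $\bar w$ be the mean of $W$ over one period. Removing full periods shows that $|\sum_{i\in I}(w_i-\bar w)|\le2P\|W\|_\infty$ for every interval $I$. For $I=\{1,\dots,n\}$ this reads $n|\bar w|\le2P\|W\|_\infty$. Hence every interval sum of $W$ has modulus at most $4P\|W\|_\infty\lesssim\nu$.
\end{proof}

For Step~3 we need the full rate.

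\begin{Lemma}\label{lem:refined}
Suppose that, with probability tending to one, $(\hat T,\hat A_0)$ satisfies conclusions (i)--(iii) of Proposition~\ref{prop:selection} for $(F,G)=(T,A)$. Then $\|\hat S-S\|\lesssim\nu$ with probability tending to one.
\end{Lemma}
\begin{proof}
Let $v=M\sqrt{\log(n)/n}$, with a constant $M$ chosen below, and let $\Phi$ be the standard Gaussian distribution function. By the inequality of \citet{hoeffding}, a sum of at most $n$ independent indicators falls below its mean by more than $x$ with probability at most $\exp(-2x^2/n)$. A union bound shows that, with probability tending to one,
\begin{equation}\label{eq:count}
\#\{i\in I:\ i\equiv p,\ a_i+\varepsilon_i\le\sigma_0v\}\ge\sum_{i\in I,\ i\equiv p}\Phi(v-a_i/\sigma_0)-2\sqrt{n\log(n)}
\end{equation}
for all intervals $I$ and all residues $p$. We work on this event and the one in the hypothesis.

By (ii), $|V_p|\gtrsim n$. Since $\hat A_0$ vanishes on $V_p$, (iii) gives $\sum_{i\in V_p}|a_i|\le\sqrt n\,\|\hat A_0-A\|\lesssim\sqrt n\,\nu$. Also, $\Phi$ is $1$-Lipschitz, and $\Phi(v)\ge\frac12+\frac v3$ for $0\le v\le1$. Summing \eqref{eq:count} over the $K+1$ gaps of $\hat A_0$, we obtain
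\[
\#\{i\in V_p:\ a_i+\varepsilon_i\le\sigma_0v\}\ge\frac{|V_p|}2+\frac{v|V_p|}3-C_5\sqrt{n\log(n)},
\]
where the constant $C_5$ does not depend on $M$. For a large enough constant $M$, the right-hand side exceeds $|V_p|/2$. By (iii) and Lemma~\ref{lem:poly}(ii), it follows that
\[
\zeta_p\le\sigma_0v+\|T-\hat T\|_\infty\lesssim\nu/\sqrt n .
\]
Changing all signs gives the same bound for $-\zeta_p$. Now apply \eqref{eq:W}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:final}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on the events of Lemmas~\ref{lem:noise} and~\ref{lem:sample}. On them the degree penalties $r\hat\sigma_0\log(n)$ have modulus $\lesssim\nu^2$.

\emph{Step 1.} By Lemma~\ref{lem:diff}, $Z=\Delta Y$ is in Setting~\ref{set} with $\xi=\Delta\varepsilon$. Lemma~\ref{lem:fit} provides a good candidate; if $Q=0$, the zero polynomial is one. Proposition~\ref{prop:selection} gives $\|\Delta\hat T_0-\Delta T\|\lesssim\nu$, and then Lemma~\ref{lem:initial} gives $\|\hat S_0-S\|_*\lesssim\nu$.

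\emph{Step 2.} Consequently $Z=Y-\hat S_0$ is in Setting~\ref{set} with $\xi=\varepsilon+S-\hat S_0$. By Lemma~\ref{lem:fit}, Proposition~\ref{prop:selection} applies to $(\hat T,\hat A_0)$. In particular, $\|\hat T-T\|\lesssim\nu$.

\emph{Step 3.} Lemma~\ref{lem:refined} gives $\|\hat S-S\|\lesssim\nu$, outside a further event whose probability tends to zero.

\emph{Step 4.} Since $\|\cdot\|_*\le\|\cdot\|$, the vector $Z=Y-\hat S$ is in Setting~\ref{set} with $\xi=\varepsilon+S-\hat S$. Proposition~\ref{prop:selection}, with $\mathcal F=\{\hat T\}$ and $\pi=0$, gives \eqref{eq:locations} and $\|\hat A-A\|\lesssim\nu$.

The last three steps together prove \eqref{eq:L2}. For $\delta=0$, take $\lambda_0$ larger than the three thresholds required by the three uses of Proposition~\ref{prop:selection}. This is possible because no implicit constant depends on $\lambda$.
\end{proof}

\end{document}
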